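# The price of label noise in computable online learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalociński and Steifer (NeurIPS 2025) showed that a class can be computably universally online learnable without being computably agnostically learnable. We determine how large this gap can be when Learner is promised that at most $k$ labels are wrong. Without computability constraints, a class with mistake bound $d$ can then be learned with $k+O(\sqrt{kd}+d)$ expected mistakes. For computable learners, even randomized ones, we show that the worst case is exactly $(d+1)(k+1)-1$. Our main theorem covers every class with a computable mistake bound: the optimum is $ck+o(k)$ for an *integer* $c$, which we characterize. For arbitrary classes, with the target fixed as $k$ grows, the three smallest possible competitive ratios are $1$, $2$ and $5/2$, and ratio $1$ is equivalent to agnostic learnability. Finally, every computably learnable class remains learnable under a computable noise budget $b(n)$ if and only if $b(n)=o(n)$.

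## 1 Introduction

In the classical theory of online classification, label noise is cheap. A learner that makes at most $d$ mistakes on correctly labeled data (Littlestone, 1988) can be converted into one that tolerates $k$ wrong labels. Such conversions were developed by Littlestone and Warmuth (1994), Cesa-Bianchi et al. (1996), Auer and Long (1999), and Ben-David et al. (2009). Filmus et al. (2023) showed that the optimal expected number of mistakes at Littlestone dimension $d$ is $k+\Theta(\sqrt{kd}+d)$. Asymptotically, each wrong label costs one mistake.

The conversions run the original learner on samples that fit no hypothesis. If the learner is a computer program, it may never halt on such samples. Kozachinskiy and Steifer (2024) pointed out this obstacle, and Hasrati and Ben-David (2023) listed computable agnostic online learning as a direction for future work.

Kalociński and Steifer (2025), cited below as KS25, proved that the obstacle is real in the universal model of Bousquet et al. (2021). Their Theorem 1 says that a class is computably agnostically learnable exactly when its closure lies in a recursively enumerably representable (RER) class. Their Theorem 2 gives a computably learnable class that fails this condition. Their Theorem 3 shows that no RER class can be such an example.

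These results concern two extremes: either every label is correct, or Learner must halt on all inputs. We study the range in between, where Learner knows a bound on the noise and has to halt only while the bound holds. To our knowledge, the cost of noise for such learners has not been determined before. Earlier work on computable inference from noisy data, such as Stephan (1997), concerns identification in the limit and does not count mistakes.

## 2 Main results

Section 2.1 describes the model. Section 2.2 determines the cost of noise for every class with a computable mistake bound (Theorem 1), and finds the exact worst case (Theorem 2). Section 2.3 treats guarantees that depend on the target (Theorems 3 and 4). Section 2.4 identifies how much noise is needed for the separation of KS25 to appear (Theorem 5).

### 2.1 Setting

A class $\mathcal H$ is a nonempty subset of $\{0,1\}^{\mathbb N}$, and $\overline{\mathcal H}$ is its closure in Cantor space. The class is RER if it consists of the functions computed by a computably enumerable set of programs.

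A sample is a finite sequence $S=(x_t,y_t)_{t=1}^n$ of pairs in $\mathbb N\times\{0,1\}$. Round $t$ is *corrupted* with respect to $h$ if $y_t\ne h(x_t)$, and $\operatorname{dist}(S,h)$ is the number of such rounds. The sample is *$k$-realizable* if $\operatorname{dist}(S,h)\le k$ for some $h\in\mathcal H$, or equivalently for some $h\in\overline{\mathcal H}$. *Realizable* means $0$-realizable. An infinite sequence is realizable if all its prefixes are.

A *learner* is a partial function $L(S,x)$ with rational values in $[0,1]$, read as the probability of predicting $1$. It is *deterministic* if its values lie in $\{0,1\}$. Its loss, the expected number of mistakes, is
$$\ell(L,S)=\sum_t |L(S_{<t},x_t)-y_t|.$$
This model covers programs that toss coins and halt almost surely. Their output probabilities are computable reals, and approximating them changes the total loss by as little as we wish.

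**Definition 1 (safe learner).** A learner is *$k$-safe* if $L(S,x)$ is defined for every $k$-realizable $S$ and every $x$. For such a learner and $h\in\overline{\mathcal H}$, put
$$\ell_k(L,h)=\sup\{\ell(L,S):\operatorname{dist}(S,h)\le k\}.$$

As in KS25, $\mathcal H$ is *computably universally online learnable* if some deterministic computable $0$-safe learner makes finitely many mistakes on each realizable sequence. If this learner always makes at most $d$ mistakes, then $\mathcal H$ has *computable mistake bound $d$*.

**Example 1.** Divide $\mathbb N$ into columns $\{\langle e,n\rangle:n\in\mathbb N\}$. Let $\varphi_e$ be the $e$-th partial computable $\{0,1\}$-valued function. For a finite set $F$ of indices of total functions, let $h_F(\langle e,n\rangle)$ be $\varphi_e(n)$ if $e\in F$, and $0$ otherwise. Define
$$\mathcal H_d=\{h_F:|F|\le d\},\qquad \mathcal H_\infty=\{h_F: |F|\le e\text{ for all }e\in F\}.$$
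Consider the learner that predicts $0$ in column $e$ until it sees a $1$ there, and follows $\varphi_e$ afterwards. It has mistake bound $d$ on $\mathcal H_d$. It also learns $\mathcal H_\infty$, since a $1$ in column $e$ implies $|F|\le e$. However, a single false $1$ can make it run a program that never halts.

**Example 2.** In Example 1, replace $\varphi_e$ by the indicator of the finite set that program $e$ outputs on the empty input. Admit only those $e$ that halt. The resulting class $\mathcal H_d^{\rm fin}$ is RER and has computable mistake bound $d$. It shatters $d$ points, so its Littlestone dimension is $d$.

### 2.2 Classes with a uniform mistake bound

The best guarantee available to a computable learner is
$$\operatorname{opt}_k(\mathcal H)=\inf_{L\text{ computable, }k\text{-safe}}\ \sup_{h\in\overline{\mathcal H}}\ \ell_k(L,h).$$
It turns out to depend on how many times a learner has to trust its data in order to halt.

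A *run* of a deterministic learner is a sample on which it is defined and wrong in every round. Given $D\ge1$, cut a run $\sigma$ into consecutive *stages* of $D$ items. The *base* of $\sigma$ consists of its completed stages, that is, its first $D\lfloor|\sigma|/D\rfloor$ items.

**Definition 2 (number of stages).** A deterministic learner $L$ is *$D$-staged* if $L(\sigma,\cdot)$ is total for every run $\sigma$ whose base is realizable. Let $c(\mathcal H)$ be the least $c\ge1$ such that, for some $D$, some computable $D$-staged learner has no realizable run of length $cD$.

Taking $D=1$ shows that computable mistake bound $d$ implies $c(\mathcal H)\le d+1$. At the other end, $c(\mathcal H)=1$ means that some total computable learner has a uniform mistake bound.

**Theorem 1.** *Let $\mathcal H$ have a computable mistake bound, and let $c=c(\mathcal H)$. There is $\delta>0$ such that*
$$c(k+1)-1\ \le\ \operatorname{opt}_k(\mathcal H)\ \le\ ck+O(k^{1-\delta}).$$
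*The lower bound holds for every $k$. In particular, $\operatorname{opt}_k(\mathcal H)/k$ converges to an integer.*

**Theorem 2.** *Let $d\ge1$. Every class with computable mistake bound $d$ has, for each $k$, a deterministic computable $k$-safe learner making at most $(d+1)(k+1)-1$ mistakes on $k$-realizable samples. For the RER class of Example 2 and every $k$,*
$$\operatorname{opt}_k(\mathcal H^{\rm fin}_d)=(d+1)(k+1)-1.$$

The number $(d+1)(k+1)-1$ is the familiar bound obtained by restarting a learner whenever it makes $d+1$ mistakes. For programs it cannot be improved at all, even with randomization. The excess over $k$ is $d(k+1)$, against $O(\sqrt{kd}+d)$ without computability. This happens for a class on which computability costs nothing in the realizable case. Hence the equivalence of realizable and agnostic learning for RER classes in KS25 has no version that is uniform over targets.

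### 2.3 Arbitrary classes

In universal learning, guarantees may depend on the target. The next definition allows this.

**Definition 3 (competitive ratio).** A *scheme* is a uniformly computable sequence $(M_k)_{k\ge1}$ in which $M_k$ is $k$-safe. Its ratio is
$$\sup_{h\in\overline{\mathcal H}}\ \limsup_{k\to\infty}\ \ell_k(M_k,h)/k.$$
Let $\rho(\mathcal H)\in[1,\infty]$ be the infimum of the ratios of all schemes.

**Theorem 3.** *If $\mathcal H$ has a computable mistake bound, then $\rho(\mathcal H)$ is an integer and $\rho(\mathcal H)\le c(\mathcal H)$. For every $d\ge1$, we have $\rho(\mathcal H_d)=d+1$.*

Without a uniform mistake bound, integrality fails, and we can locate the first failure.

**Theorem 4.** *The three smallest values of $\rho$ are $1$, $2$ and $5/2$. Moreover:*

1. *$\rho(\mathcal H)=1$ if and only if $\overline{\mathcal H}$ is contained in a RER class.*
2. *The value $5/2$ is attained by a computably universally online learnable class of Littlestone dimension $1$.*

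The condition in part 1 is the characterization of agnostic learnability from KS25. (As in their proof, regret is measured against each fixed member of $\overline{\mathcal H}$.) So any scheme of ratio below $2$ already yields a total agnostic learner, although the scheme is told $k$ and may diverge. The constant $2$ is optimal.

### 2.4 Growing amounts of noise

Let $b:\mathbb N\to\mathbb N$ be nondecreasing. A set of rounds is *$b$-sparse* if, for every $n$, it contains at most $b(n)$ of the first $n$ rounds. A finite or infinite sequence is *$b$-realizable* if its corrupted rounds, with respect to some $h\in\overline{\mathcal H}$, form a $b$-sparse set. A learner is *$b$-safe* if $L(S,\cdot)$ is total for every $b$-realizable sample $S$.

**Theorem 5.** *Let $b$ be computable and nondecreasing.*

1. *Every computably universally online learnable class has a deterministic computable $b$-safe learner that makes $O(b(n)+1)$ mistakes in the first $n$ rounds of each $b$-realizable sequence. The constant depends on the sequence.*
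2. *Suppose $b(n)$ is not $o(n)$. For every computable $b$-safe learner for $\mathcal H_\infty$ and every $\varepsilon>0$, there is a realizable sequence on which the loss in the first $n$ rounds exceeds $(1/2-\varepsilon)n$ for infinitely many $n$.*

Thus the separation of KS25 disappears under every computable sublinear budget. Under any other computable budget, the mere obligation to halt can reduce Learner to guessing, on data that contain no noise.

## 3 Discussion

Theorems 1 and 2 settle the leading term for each class with a computable mistake bound, and the exact worst case over such classes. Theorems 4 and 5 give the thresholds at which the characterization and the separation of KS25 stop applying.

Three questions remain. First, our exponent $\delta$ depends on the class, and we do not know whether the error term in Theorem 1 can always be reduced to $O(\sqrt k)$. Second, we have not determined the non-integer values of $\rho$ above $5/2$. Third, Theorem 2 is exact for deterministic learners too, but we do not have a deterministic counterpart of Theorem 1.

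## 4 Proofs

We use Kleene's recursion theorem with padding. It allows finitely many programs to refer to their own indices, which can be taken distinct and arbitrarily large.

### 4.1 Helpful lemmas

The first lemma is the usual Weighted Majority bound (Littlestone and Warmuth, 1994).

**Lemma 1 (aggregation).** *Given $N$ experts with rational predictions in $[0,1]$ and a rational $\gamma\in(0,1)$, one can compute predictions with loss at most $\ell^*/(1-\gamma)+(\ln N)/\gamma$. Here $\ell^*$ is the loss of the best expert.*

*Proof.* Start with unit weights and predict the weighted average. Multiply the weight of an expert that suffers loss $z$ by $1-\gamma z\ge(1-\gamma)^z$. If our total loss is $\ell$, the total weight lies between $(1-\gamma)^{\ell^*}$ and $Ne^{-\gamma\ell}$. Now use $-\ln(1-\gamma)\le\gamma/(1-\gamma)$. ∎

**Lemma 2.** *If $M$ is $k$-safe and the sample $\pi$ is consistent with $h\in\overline{\mathcal H}$, then $\ell_k(M,h)\ge\ell(M,\pi)+k$.*

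*Proof.* Assume $\ell_k(M,h)<\infty$ and fix $\varepsilon>0$. After $\pi$, query the point $0$ repeatedly. Give the wrong label when the prediction is within $\varepsilon$ of $h(0)$, and the right label otherwise. Stop after $k$ wrong labels. Each right label costs at least $\varepsilon$, so the process stops. The wrong labels cost at least $k(1-\varepsilon)$ in total. ∎

The next two lemmas convert between safe and staged learners.

**Lemma 3 (from safety to stages).** *Let $M$ be computable and $k$-safe. Let $\varepsilon\in(0,1/2]$ be rational, and put $\theta=(k+1)(1-\varepsilon)$.*

*(a) If $\mathcal H$ has a computable mistake bound, there are $D$ and a computable $D$-staged learner $L$ with the following property. For every $c\ge1$, each run of $L$ of length $cD$ has a subsequence $\pi$ with $\ell(M,\pi)\ge c\theta$.*

*(b) If $\mathcal H$ merely has a computable member, the same holds with $\theta+(c-1)(k+1)/2$ in place of $c\theta$.*

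*For fixed $\mathcal H$, both constructions are effective in $M$, $k$ and $\varepsilon$.*

*Proof.* (a) Let $A$ witness computable mistake bound $d$. Put $r=\lceil\theta/\varepsilon\rceil+d$ and $D=2^r$. We describe $L$ along a run, so each label it receives is the opposite of its prediction.

The learner keeps a subsequence $\pi$ of the completed stages, initially empty. Within a stage it keeps a list of *threads* $(\tau,\alpha)$, starting from the single thread $(\emptyset,\emptyset)$. Here $\tau$ is a subsequence of the current stage. The sample $\alpha$ is a guess at the mistakes that $A$ would make on some hypothesis consistent with $\pi$. The *cost* of an item of $\tau$ is the loss that $M$ suffers on it while reading $\pi\tau$.

On a point $x$, compute $p=M(\pi\tau,x)$ and $a=A(\alpha,x)$ for all threads in parallel. Select the first thread for which both computations halt. Predict $a$ if $|p-a|<\varepsilon$, and $1-a$ otherwise. On receiving the opposite label $y$, replace the selected thread by its two children
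$$(\tau\,(x,y),\ \alpha)\qquad\text{and}\qquad(\tau,\ \alpha\,(x,1-a)),$$
omitting the second if $|\alpha|=d$. The new item $(x,y)$ costs at least $\varepsilon$. If $y\neq a$, it costs more than $1-\varepsilon$.

As soon as some $\tau$ has total cost at least $\theta$, the stage is *won*. The learner then predicts $0$ for the rest of the stage, and replaces $\pi$ by $\pi\tau$ at its end.

Until the stage is won, every thread satisfies $|\tau|+|\alpha|\le r-1$. The threads are therefore nodes of a binary tree with fewer than $D$ nodes, and each round uses up one node. So every completed stage is won, and after $c$ stages $\ell(M,\pi)\ge c\theta$.

It remains to show that $L$ is $D$-staged. Suppose that the base is consistent with $f\in\mathcal H$. Then so is $\pi$. Call a thread *faithful* if $\alpha$ is consistent with $f$ and every item of $\tau$ that disagrees with $f$ costs more than $1-\varepsilon$. The initial thread is faithful. Suppose a faithful thread is selected.

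- If $f(x)=a$, its first child is faithful.
- If $f(x)\ne a$, then $\alpha\,(x,1-a)$ is a run of $A$ consistent with $f$. Its length is at most $d$, so the second child is present and faithful.

Hence a faithful thread always exists. Before the stage is won, it has total cost below $(k+1)(1-\varepsilon)$, so $\operatorname{dist}(\pi\tau,f)\le k$. Both of its computations therefore halt on every $x$.

(b) Fix a computable $f\in\mathcal H$ and let $D=\lceil\theta/\varepsilon\rceil\ge k+1$. In the first stage, use the procedure above with $a=f(x)$, keeping only the first child. Since $\pi$ is empty, the same argument shows that all computations halt and that the stage is won.

In a later stage, let $\tau$ be the part read so far. While $|\tau|\le k$, predict $M(\pi\tau,x)$ rounded to a nearest bit, and afterwards predict $0$. If the base is realizable and $|\tau|\le k$, then $\pi\tau$ is $k$-realizable, so these computations halt. At the end of the stage, append its first $k+1$ items to $\pi$. Each of them costs at least $1/2$. ∎

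**Lemma 4 (from stages to safety).** *From $c$, $D$ and a computable $D$-staged learner $L$, one can effectively obtain a scheme $(N_k)$ with the following property. If no run of $L$ of length $cD$ is consistent with $h\in\overline{\mathcal H}$, then for all large $k$,*
$$\ell_k(N_k,h)\le ck+O(k^{1-\delta}).$$
*The exponent $\delta>0$ and all constants depend only on $c$ and $D$.*

The idea is as follows. In each round, the learner finds at most $k$ past rounds that can be blamed for all computations that have not halted. This set may change in every round. We show that, apart from $o(k)$ rounds, all mistakes can be charged to the corrupted rounds and to just $c-1$ of the blamed sets.

*Proof.* Put $m=cD$. We first treat samples of length at most $n$, with $n$ large. We identify an increasing tuple of rounds with the corresponding subsample.

**Step 1: the computations we wait for.** In round $t$, consider a set $C\subseteq[1,t)$ with $|C|\le k$. The runs inside $[1,t)$ that have length below $m$ and whose base avoids $C$ form a tree. Explore this tree from the empty run, computing $L(\sigma,x_s)$ for every node $\sigma$ found and every round $s\le t$ after $\sigma$.

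Do this for all $C$ in parallel, and let $C_t$ be the first set whose exploration finishes. On a $k$-realizable sample, the exploration for the set of corrupted rounds finishes, because $L$ is $D$-staged. So $C_t$ is found.

Call the runs in the tree of $C_t$ *awake* in round $t$. The learner knows which runs are awake and knows their predictions on $x_t$.

**Step 2: the experts.** An expert is a list of at most $\sqrt n$ pairs $(\sigma,J)$, where $\sigma$ is a tuple of fewer than $m$ rounds and $J$ is an interval of rounds. In round $t$, it takes the first pair with $t\in J$ and $\sigma$ awake, and predicts $L(\sigma,x_t)$. If there is no such pair, it predicts $0$. The logarithm of the number of experts is $O(\sqrt n\log n)$.

For $0\le i\le c$, put
$$a_i=(2m)^{i-c-1},\qquad q_i=\lceil n^{1-a_i}\rceil,$$
and let $\eta=a_1/3\le 1/6$. For large $n$ we have $q_{i+1}\le q_i/2$.

Fix $h$ as in the statement and a sample of length $n'\le n$ within distance $k$ of $h$. Steps 3–5 prove that
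$$\text{some expert makes at most } ck+O(n^{1-\eta})\text{ mistakes.}\tag{1}$$

**Step 3: choosing the blamed sets.** Let $C_0$ be the set of corrupted rounds. For a set of rounds $U$ disjoint from $C_0$, define the *$(q,U)$-height* of a run $\sigma\subseteq U$ recursively. Every run has height at least $0$. A run has height at least $j+1$ if at least $q$ of its extensions by one later round of $U$ are runs of height at least $j$. Write $\operatorname{ht}_q(U)$ for the height of the empty run. By the assumption on $h$, we always have $\operatorname{ht}_q(U)<cD$.

For $i=c,c-1,\dots,1$ we define a time $r_i$ and a set $B_i\supseteq C_0$ so that
$$U_i=[1,r_i)\setminus B_i\quad\text{satisfies}\quad\operatorname{ht}_{q_i}(U_i)<iD.\tag{2}$$
Start with $r_c=n'+1$ and $B_c=C_0$. Given $U_{i+1}$, put
$$V_{i,t}=\bigl(U_{i+1}\cap[1,t)\bigr)\setminus C_t .$$
For $i\ge1$, let $r_i$ be the last round $t<r_{i+1}$ with $\operatorname{ht}_{q_i}(V_{i,t})<iD$, and let $B_i=B_{i+1}\cup C_{r_i}$. Such a round exists if $r_{i+1}>1$, since $V_{i,1}$ is empty. If $r_{i+1}=1$, put $r_i=1$ and $B_i=B_{i+1}$. In both cases (2) holds.

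All the sets $B_i$ are contained in $B_1$, and $|B_1|\le ck$. Put $r_0=0$, and for $0\le i<c$ let $I_i$ be the open interval $(r_i,r_{i+1})$. These intervals cover all but at most $c-1$ rounds. By the choice of $r_i$, and trivially for $i=0$,
$$\operatorname{ht}_{q_i}(V_{i,t})\ge iD\quad\text{for all }t\in I_i.\tag{3}$$

**Step 4: a few bases suffice.** Fix $i<c$. Call a run in $U_{i+1}$ *good* if it has length $iD$ and its $(q_{i+1},U_{i+1})$-height is below $D$. We claim that for $t\in I_i$, the set $V_{i,t}$ contains at least $(q_i/2)^{iD}$ good runs.

Build a run one round at a time. At length $l$, maintain two conditions:

- its $(q_i,V_{i,t})$-height is at least $iD-l$;
- its $(q_{i+1},U_{i+1})$-height is below $(i+1)D-l$.

By (2) and (3), both hold for the empty run. If $l<iD$, at least $q_i$ extensions preserve the first condition, and fewer than $q_{i+1}$ violate the second. This leaves at least $q_i/2$ choices at each step and proves the claim.

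A uniformly random element of $[1,n]^{iD}$ is therefore a good run inside $V_{i,t}$ with probability at least $2^{-m}n^{-ma_i}=2^{-m}n^{-a_{i+1}/2}$. Sample independently and take a union bound over $t$. This gives a set $\Sigma_i$ of
$$O\bigl(n^{a_{i+1}/2}\log n\bigr)$$
good runs such that every $V_{i,t}$ with $t\in I_i$ contains one of them.

**Step 5: following a base.** For each $\sigma\in\Sigma_i$ we define a *tracker*, which is used only in the analysis. In the rounds after $\sigma$, it predicts with a current run $\sigma'$, initially $\sigma$.

Suppose that $\sigma'$ has erred on $q_{i+1}$ rounds of $U_{i+1}$ since becoming current. By the definition of height, one of these rounds extends $\sigma'$ to a run of smaller $(q_{i+1},U_{i+1})$-height. That run becomes current. In particular, this event cannot occur at height $0$.

Since $\sigma$ is good, the tracker uses at most $D$ runs, all with base $\sigma$. It errs on at most $Dq_{i+1}$ rounds of $U_{i+1}$. If $\sigma\subseteq V_{i,t}$, then $\sigma$ avoids $C_t$, so the tracker's current run is awake in round $t$.

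For every $i$ and every $\sigma\in\Sigma_i$, list the runs of its tracker. Pair each run with the part of $I_i$ during which it is current. Since $a_c\le1/2$, the list has $O(n^{1/4}\log n)$ entries, so it is an expert.

In every round of $I_i$, this expert agrees with the tracker of some member of $\Sigma_i$. Moreover, $I_i\setminus U_{i+1}\subseteq B_1$. Its number of mistakes is thus at most
$$|B_1|+c+\sum_{i<c}|\Sigma_i|\,Dq_{i+1}\ \le\ ck+O\bigl(n^{1-a_1/2}\log n\bigr).$$
This proves (1).

**Step 6: removing the horizon.** Let $\gamma=1/(1+\lceil k^{\eta/2}\rceil)$ and $n=(c+1)k/\gamma$. Aggregate the experts by Lemma 1. On samples of length at most $n$ within distance $k$ of $h$, the aggregate has loss at most
$$\frac{ck+O(n^{1-\eta})}{1-\gamma}+\frac{O(\sqrt n\log n)}{\gamma}=ck+O(k^{1-\eta/2}).\tag{4}$$

Given the aggregate's prediction $p$, the learner $N_k$ outputs $0$ if $p<\gamma$, outputs $1$ if $p>1-\gamma$, and outputs $p$ otherwise. If its output equals the label, it forgets the round entirely. If it ever remembers $n$ rounds, it predicts $0$ from then on. A subsequence of a $k$-realizable sample is $k$-realizable, so $N_k$ is $k$-safe by Step 1.

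Each remembered round costs the aggregate at least $\gamma$. For large $k$, the bound (4) is below $\gamma n=(c+1)k$, so fewer than $n$ rounds are ever remembered. In a remembered round, $N_k$ loses at most $1/(1-\gamma)$ times what the aggregate loses. In other rounds it loses nothing. The lemma follows with $\delta=\eta/2$. ∎

### 4.2 Proof of Theorem 1

The upper bound is Lemma 4, applied to a learner witnessing $c=c(\mathcal H)$.

For the lower bound, let $M$ be computable and $k$-safe. If $c=1$, apply Lemma 2 with $\pi$ empty. If $c>1$, let $L$ be the $D$-staged learner from Lemma 3(a). By the minimality of $c$, it has a realizable run of length $(c-1)D$. Hence some realizable $\pi$ satisfies $\ell(M,\pi)\ge(c-1)(k+1)(1-\varepsilon)$. Lemma 2 gives
$$\sup_h\ell_k(M,h)\ge(c-1)(k+1)(1-\varepsilon)+k.$$
Letting $\varepsilon\to0$ yields $c(k+1)-1$. ∎

### 4.3 Proof of Theorem 2

Let $A$ witness computable mistake bound $d$. Maintain $k+1$ runs of $A$ on disjoint sets of rounds, all initially empty. On a point $x$, compute $A(\alpha,x)$ in parallel for those runs $\alpha$ that have length at most $d$. Predict the first value returned. After a mistake, append the current round to the run that supplied the prediction.

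At any time, at least one run contains no corrupted round. That run has length at most $d$, and its computation halts. So the learner is $k$-safe. The other runs have length at most $d+1$, so there are at most $k(d+1)+d$ mistakes.

For the lower bound, by Theorem 1 it suffices to prove $c(\mathcal H_d^{\rm fin})\ge d+1$. Let $L$ be computable and $D$-staged. For $i=0,\dots,d$, we find a set $F_i$ of $i$ indices and a run $\sigma_i$ of length $iD$. The run will be consistent with $h_{F_i}$ and will use only columns in $F_i$. Both are empty for $i=0$.

Given $\sigma_i$ with $i<d$, choose by the recursion theorem a program $e\notin F_i$ that acts as follows. It extends $\sigma_i$ by the points $\langle e,0\rangle,\dots,\langle e,D-1\rangle$, labeling each against the prediction of $L$. It then outputs the set of $n$ for which $\langle e,n\rangle$ received label $1$.

All $D$ predictions exist, because they are made on runs with the realizable base $\sigma_i$. So program $e$ halts. Let $F_{i+1}=F_i\cup\{e\}$, and let $\sigma_{i+1}$ be the extended run. In the end, $\sigma_d$ is a realizable run of length $dD$, as required. ∎

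### 4.4 Proof of Theorem 3

A *$c$-cover* of $\mathcal H$ is a uniformly computable sequence $(D_j,L_j)_{j\ge1}$ with two properties. Each $L_j$ is $D_j$-staged. For each $h\in\overline{\mathcal H}$, some $L_j$ has no run of length $cD_j$ consistent with $h$.

For every class,
$$\text{the existence of a $c$-cover implies }\rho(\mathcal H)\le c.\tag{5}$$
Indeed, let $(N_{j,k})_k$ be the scheme that Lemma 4 produces from $L_j$. For budget $k$, aggregate $N_{1,k},\dots,N_{k,k}$ by Lemma 1 with $\gamma=1/(1+\lceil\sqrt k\rceil)$. The result is $k$-safe, and its loss is at most $ck+o(k)$ for each fixed $h$.

Now let $\mathcal H$ have a computable mistake bound. By (5), $\rho(\mathcal H)\le c(\mathcal H)$, and by Lemma 2, $\rho(\mathcal H)\ge1$.

Suppose that a scheme $(M_k)$ has ratio below $c+1$, where $c\ge1$ is an integer. Apply Lemma 3(a) to $M_k$ with $\varepsilon=1/(k+1)$, so that $\theta=k$, and call the result $(D_k,L_k)$. For each $h\in\overline{\mathcal H}$ there is $k$ with $\ell_k(M_k,h)<(c+1)k$. By Lemma 2, $M_k$ has loss below $ck$ on every sample consistent with $h$. So $L_k$ has no run of length $cD_k$ consistent with $h$, and we have a $c$-cover.

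Thus $\rho(\mathcal H)<c+1$ implies $\rho(\mathcal H)\le c$, which proves integrality.

Finally, suppose $\rho(\mathcal H_d)<d+1$. By the argument above, $\mathcal H_d$ has a $d$-cover $(D_j,L_j)$. We repeat the construction of Section 4.3 for all $j$ at once. At step $i$ we have runs $\sigma_{i,j}$ of $L_j$ of length $iD_j$. They are computable uniformly in $j$, consistent with a single $h_{F_i}$, and use only columns in $F_i$.

The next program $e\notin F_i$ extends $\sigma_{i,j}$ against $L_j$ on the points $\langle e,\langle j,n\rangle\rangle$ with $n<D_j$. It sets $\varphi_e(\langle j,n\rangle)$ to the resulting label, and sets all other values to $0$. As before, all these predictions exist, so $\varphi_e$ is total.

After $d$ steps, $h_{F_d}$ is consistent with a run of length $dD_j$ of every $L_j$. This contradicts the definition of a $d$-cover. ∎

### 4.5 Proof of Theorem 4

**The two gaps.** Let $(M_k)$ be a scheme of finite ratio. We first note that every $h\in\overline{\mathcal H}$ is computable. Choose $k$ with $\ell_k(M_k,h)<\infty$. Some sample $\pi$ consistent with $h$ satisfies $|M_k(\pi,x)-h(x)|<1/2$ for all $x$, since otherwise we could force unbounded loss. Rounding $M_k(\pi,\cdot)$ computes $h$.

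We may therefore apply Lemma 3(b) to each $M_k$ with $\varepsilon=1/(k+1)$.

If the ratio of the scheme is below $5/2$, then by Lemma 2 each $h$ has a $k$ for which $M_k$ loses less than $3k/2$ on all samples consistent with $h$. The learners from Lemma 3(b) then form a $2$-cover. If the ratio is below $2$, the same loss is less than $k$ for some $k$, and they form a $1$-cover. By (5), $\rho$ takes no value in $(1,2)\cup(2,5/2)$. The value $2$ is attained by $\mathcal H_1$.

**Ratio one.** If $\rho(\mathcal H)=1$, we have just obtained a $1$-cover. Consider the functions $L_j(\sigma,\cdot)$, where $\sigma$ is a run of $L_j$ shorter than $D_j$. They are total because the base is empty, and they can be enumerated effectively. Given $h\in\overline{\mathcal H}$, take $j$ as in the definition of a cover and a longest run $\sigma$ of $L_j$ consistent with $h$. Then $L_j(\sigma,\cdot)=h$. So $\overline{\mathcal H}$ lies in a RER class.

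Conversely, let $z_1,z_2,\dots$ enumerate a RER class containing $\overline{\mathcal H}$. Then $D_j=1$ and $L_j(\sigma,x)=z_j(x)$ form a $1$-cover.

**A class of ratio $5/2$.** We stretch each computation over its running time, a device also used by Delle Rose et al. (2025). Write $u_e(n)=\varphi_e(2n)$ and $v_e(n)=\varphi_e(2n+1)$. Run the computations $v_e(0),v_e(1),\dots$ one after another, each taking at least one step. The *level* of the *odd point* $\langle e,2n+1\rangle$ is the argument being processed at step $n$. Levels are computable, and $v_e$ is defined below the level of any odd point.

For each $e$ with $u_e$ total, define $h_e$ as follows. It vanishes outside column $e$, and $h_e(\langle e,2n\rangle)=u_e(n)$. At an odd point of level $i$, its value is
$$\begin{cases}v_e(i)&\text{if }v_e\text{ is total},\\ 1-v_e(i)&\text{if }v_e\text{ is not total and }v_e(i)\text{ is defined},\\ 0&\text{otherwise.}\end{cases}$$
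Let $\mathcal G$ consist of these functions and the zero function. Their supports are disjoint, so $\mathcal G$ is closed and has Littlestone dimension $1$.

To learn $\mathcal G$ without noise, predict $0$ until a $1$ reveals $e$. Then only the odd points of column $e$ remain unknown. Their labels depend only on their levels, so memorize one label per level. If $v_e$ is not total, there are finitely many levels. If it is total, this becomes known once two levels have appeared, because the lower level $i$ has label $v_e(i)$. From then on $h_e$ can be computed.

**Upper bound.** Given $k$, predict $0$ until some column $e$ has shown $k+1$ ones. This costs at most $k+1$ on uncorrupted rounds. It also certifies that the target is $h_e$ and that $u_e$ is total. From then on, predict $h_e$ everywhere except at odd points of column $e$. Call the subsequent rounds at such points *odd rounds*.

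Let $i^*$ be the largest level in the odd rounds so far, including the current one. Suppose that $k+1$ earlier odd rounds each have a level $i<i^*$ and label $v_e(i)$. One of them is uncorrupted, so $v_e$ is total, and we predict $h_e$ from then on. Until this happens, we handle odd rounds by Lemma 1, with $\gamma=1/(1+\lceil\sqrt k\rceil)$ and the following experts.

- At level $i$, the expert $E_0$ predicts $1-v_e(i)$ if $i$ is below the level of $\langle e,2k+1\rangle$. Otherwise it predicts $0$.
- For $1\le l\le2k+2$ and $a\in\{0,1\}$, the expert $E_{l,a}$ predicts $a$ if the current level equals $i^*$ and $i^*$ has so far taken exactly $l$ values. Otherwise it predicts $1/2$.

This learner is $k$-safe. If $v_e$ is not total, then $E_0$ agrees with $h_e$ on all odd points once $k$ is large.

If $v_e$ is total, consider the last round of the sample in which the experts are used, and the value of $i^*$ there. Up to that round, at most $k+1$ uncorrupted and at most $k$ corrupted odd rounds have a lower level. So $i^*$ has taken $l\le2k+2$ values. The expert $E_{l,v_e(i^*)}$ loses at most $(k+1)/2$ on uncorrupted rounds.

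Adding $k$ for the corrupted rounds, the total loss for any fixed target is at most
$$(k+1)+\frac{k+1}{2}+k+O(\sqrt k\log k)$$
for large $k$. Hence $\rho(\mathcal G)\le5/2$.

**Lower bound.** Given a scheme $(M_k)$, we define a program $e$ by the recursion theorem.

For each $k\ge1$, build a sample $\pi_k$ by querying $M_k$ at the points $\langle e,2\langle k,n\rangle\rangle$ for $n=0,1,\dots$. Answer $1$ if the prediction is below $1/(k+1)$, and $0$ otherwise. Stop when the loss reaches $k$.

Every answer costs at least $1/(k+1)$, and each $1$ costs more than $k/(k+1)$. Before we stop, the sample is therefore within distance $k$ of the zero function. So all predictions exist and the process ends. Let $u_e$ record these answers and be $0$ elsewhere. Then $u_e$ is total and $h_e\in\mathcal G$, however $v_e$ is defined.

To define $v_e$, split $\mathbb N$ into consecutive groups, the $k$-th of size $k$. For $i$ in group $k$, find the first odd point $x_i$ of level $i$. This requires only the computations of $v_e(j)$ for $j<i$. Give $M_k$ the sample $\pi_k$ followed by the pairs $(x_j,v_e(j))$ for the earlier $j$ in the group. Let $v_e(i)$ be a bit at distance at least $1/2$ from its prediction on $x_i$.

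This sample is within distance $k$ of $h_e$ whether or not $v_e$ is total. So the prediction exists, and by induction $v_e$ is total. Consequently, $M_k$ loses at least $k+k/2$ on a sample consistent with $h_e$. Lemma 2 gives $\ell_k(M_k,h_e)\ge5k/2$ for every $k$. ∎

### 4.6 Proof of Theorem 5

**Part 1.** Let $A$ be a computable universal learner for $\mathcal H$. In round $t$, search for a $b$-sparse set $C_t\subseteq[1,t)$ such that $A(\sigma,x_t)$ halts for every $\sigma\subseteq[1,t)\setminus C_t$. On a $b$-realizable sample the corrupted rounds form such a set, so the search ends. Call these sets $\sigma$ *awake*.

We combine them by the standard rule for specialists (Blum, 1997; see also Freund et al., 1997). Give the $j$-th finite set of rounds initial weight $2^{-j}$, for $j\ge1$. Predict the weighted majority of $A(\sigma,x_t)$ over the awake sets. After a mistake, multiply the weight of each awake set by $3/2$ if it was right and by $1/2$ if it was wrong.

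The total weight never exceeds $1$. Suppose that, among our mistaken rounds, the $j$-th set was awake and right $r$ times, and awake and wrong $w$ times. Then $2^{-j-w}(3/2)^r\le1$, which gives
$$r+w\le 3w+2j.\tag{6}$$

Fix a $b$-realizable sequence with $b$-sparse set of corrupted rounds $C_0$. For each $b$-sparse set $C$, there is a finite set $\sigma_C$ of rounds outside $C\cup C_0$ such that $A(\sigma_C,x_t)=y_t$ for all later $t\notin C\cup C_0$. Otherwise we could build an infinite realizable sequence on which $A$ always errs. This is the locking argument of Blum and Blum (1975). Among the first $n$ rounds, $\sigma_C$ is thus awake and wrong at most $2b(n)$ times.

The $b$-sparse sets form a compact subset of Cantor space. It is covered by the open sets $\{C':C'\cap\sigma_C=\emptyset\}$. Hence there is a finite family $\Sigma$ of sets $\sigma_C$ such that every $b$-sparse set avoids some member of $\Sigma$.

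Each $C_t$ is $b$-sparse, so some member of $\Sigma$ is awake in every sufficiently late round. Summing (6) over $\Sigma$ bounds the number of mistakes by $6|\Sigma|\,b(n)+O(1)$.

**Part 2.** Let $M$ be computable and $b$-safe for $\mathcal H_\infty$. Choose $\eta>0$ with $b(m)\ge\eta m$ for infinitely many $m$. We may assume $\varepsilon<1/2$, and we choose an integer $d>1/(\eta\varepsilon)$.

Distribute the rounds among sets $T_1,\dots,T_d$. Round $t$ joins the first $T_i$ that currently has fewer than $b(t)$ elements. If there is no such set, the round is *idle*. Each $T_i$ is computable and $b$-sparse. If $b(m)\ge\eta m$, then no round $t$ with $m\le t\le d\eta m$ is idle, because an idle round is preceded by at least $d\,b(t)\ge d\eta m$ rounds.

By the recursion theorem, we define programs with distinct indices $e_1,\dots,e_d\ge d$ together with a sequence of examples. Put $F=\{e_1,\dots,e_d\}$. Before each round, set the least undefined value of every $\varphi_{e_i}$ to $0$.

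In an idle round, present the example $(\langle0,0\rangle,0)$. In a round of $T_i$, query $M$ at $\langle e_i,n\rangle$, where $n$ is least with $\varphi_{e_i}(n)$ not yet defined. For each step spent waiting, set the least undefined value of every *other* $\varphi_{e_j}$ to $0$. When $M$ answers, let both the label and $\varphi_{e_i}(n)$ be a bit at distance at least $1/2$ from the prediction.

Suppose that $M$ never answers in some round of $T_i$. Then every $\varphi_{e_j}$ with $j\ne i$ is total, so $h_{F\setminus\{e_i\}}\in\mathcal H_\infty$. The current sample disagrees with this hypothesis only in rounds of $T_i$. It is therefore $b$-realizable, contradicting the safety of $M$.

So the construction never stalls, all $d$ functions are total, and the sequence is consistent with $h_F\in\mathcal H_\infty$. For $n=\lfloor d\eta m\rfloor$ with $b(m)\ge\eta m$, the loss in the first $n$ rounds is at least $(n-m)/2$. For large $m$ this exceeds $(1/2-\varepsilon)n$. ∎

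## References

Auer, P. and Long, P. M. (1999). Structural results about on-line learning models with and without queries. *Machine Learning*, 36.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.

Blum, A. (1997). Empirical support for Winnow and Weighted-Majority algorithms: results on a calendar scheduling domain. *Machine Learning*, 26.

Blum, L. and Blum, M. (1975). Toward a mathematical theory of inductive inference. *Information and Control*, 28.

Bousquet, O., Hanneke, S., Moran, S., van Handel, R., and Yehudayoff, A. (2021). A theory of universal learning. *STOC*. arXiv:2011.04483.

Cesa-Bianchi, N., Freund, Y., Helmbold, D. P., and Warmuth, M. K. (1996). On-line prediction and conversion strategies. *Machine Learning*, 25.

Delle Rose, V., Kozachinskiy, A., and Steifer, T. (2025). Effective Littlestone dimension. arXiv:2411.15109.

Filmus, Y., Hanneke, S., Mehalel, I., and Moran, S. (2023). Optimal prediction using expert advice and randomized Littlestone dimension. *COLT*. arXiv:2302.13849.

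Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. (1997). Using and combining predictors that specialize. *STOC*.

Hasrati, N. and Ben-David, S. (2023). On computable online learning. *ALT*. arXiv:2302.04357.

Kalociński, D. and Steifer, T. (2025). Computable universal online learning. *NeurIPS*. arXiv:2510.18352.

Kozachinskiy, A. and Steifer, T. (2024). Simple online learning with consistent oracle. *COLT*. arXiv:2308.08055.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2.

Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108.

Stephan, F. (1997). Noisy inference and oracles. *Theoretical Computer Science*, 185.
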